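# Exact Separation of Covering Inequalities for Quantile Minimization with Equally Likely Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the covering inequalities that Cattaruzza, Labbé, Petris, Roland, and Schmidt introduced for quantile minimization with nonnegative variables. There is one for every sufficiently small scenario subset, and separation is known to be NP-hard if the probability of this subset is prescribed. We ask whether the family as a whole is hard to separate. For $N$ equally likely scenarios and a quantile level $k/N$, we show that it is not: a randomized flow algorithm finds a strongest inequality with high probability in expected polynomial time. For general probabilities, we prove that separation is NP-complete, but that it admits a randomized pseudo-polynomial algorithm and a randomized fully polynomial approximation scheme. As a by-product, the Laman condition of bipartite rigidity can be tested in randomized polynomial time even if both of its parameters are part of the input.

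*2020 Mathematics Subject Classification.* 90C11, 90C15, 90C60, 68W20.

*Key words and phrases.* Quantile Minimization, Value-at-Risk, Valid Inequalities, Separation, Randomized Algorithms.

## 1. Introduction

Quantiles of uncertain costs are a standard way to express risk in planning and investment models. With finitely many scenarios, minimizing a quantile leads to mixed-integer linear problems whose big-$M$ relaxations are often weak. Cattaruzza et al. [4] strengthen these relaxations with two families of valid inequalities. The first comes from linear duality and is easy to separate. The second comes from a covering argument, extends an idea of Qiu et al. [16], and dominates the first. We call its members *covering inequalities*.

The available results suggest that the stronger family is intractable. Its members are indexed by scenario subsets, and separation is NP-hard if the probability of the subset is prescribed, even for equally likely scenarios [4, Proposition 3]. Gouvine [9] proves hardness for the subfamily whose coefficients are minima over scenarios. Propositions 5 and 6 of [4] state NP-hardness without mentioning a prescribed probability, and the computations in that paper use a separation heuristic. Related families for chance constraints are also NP-hard to separate [17] or are separated heuristically [5].

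A cutting-plane method, however, has no reason to prescribe the probability of the subset, and hardness of a subfamily does not imply hardness of the entire family. We therefore ask whether one can efficiently find the covering inequality that gives the best bound at a given point. To the best of our knowledge, this question has not been studied.

For $N$ equally likely scenarios and a level $k/N$, we answer it with a randomized polynomial-time algorithm. Any level can be rounded up to this form without changing the quantile or weakening an inequality. This setting includes the maintenance planning problem of [4]. Thus, the hardness statement in [4, Proposition 5] needs the restriction to a prescribed subset size, unless NP = RP. For general probabilities encoded in binary, we show that hardness does hold, but only in the weak sense.

The algorithm performs a random walk on scenario sets. Favoring large successor sets is an idea known from the variant of Karger's contraction algorithm [12] in [6] and from volume-biased evolving sets [1]. The main new ingredient is a transition rule computed from a minimum-cost flow. It shrinks the current set while, in expectation, preserving its relative overlap with an unknown optimal set.

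In Section 2, we rewrite separation as a density problem. Section 3 contains the algorithm and its analysis. General probabilities are treated in Section 4. Section 5 discusses three applications, and we conclude in Section 6.

## 2. Problem Statement

We first define the separation problem and then derive the combinatorial form used in the rest of the paper. All data are rational, and we write $a^+=\max\{a,0\}$.

### 2.1. The Separation Problem

Let $\mathcal S$ be a set of $N$ scenarios. Scenario $s$ has a probability $p^s>0$ and a cost vector $c^s$ with $n$ entries. We write $p(T)=\sum_{s\in T}p^s$. For $\tau\in(0,1]$, the $\tau$-quantile $\mathbb Q[c^\top x]$ is the smallest $q$ such that the scenarios with $(c^s)^\top x\le q$ have total probability at least $\tau$.

The covering inequality of a set $\bar{\mathcal S}\subseteq\mathcal S$ with $p(\bar{\mathcal S})<\tau$ is

$$
(\tau-p(\bar{\mathcal S}))\,q\ \ge\ \sum_{i=1}^n b_i(\bar{\mathcal S})\,x_i, \tag{1}
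$$

where

$$
b_i(\bar{\mathcal S})=\min_v\Big\{\sum_{s\notin\bar{\mathcal S}}c_i^sv^s:\ \sum_{s\notin\bar{\mathcal S}}v^s=\tau-p(\bar{\mathcal S}),\ 0\le v^s\le p^s\Big\}.
$$

It is valid whenever $x\ge0$ and $q\ge\mathbb Q[c^\top x]$; see [4, Proposition 2]. We assume $x\ge 0$ throughout and set

$$
L(x,\bar{\mathcal S})=\frac{\sum_{i}b_i(\bar{\mathcal S})x_i}{\tau-p(\bar{\mathcal S})},\qquad L(x)=\max_{\bar{\mathcal S}:\,p(\bar{\mathcal S})<\tau}L(x,\bar{\mathcal S}).
$$

An inequality is *strongest at $x$* if its set attains this maximum. A point $(x,q)$ violates some covering inequality if and only if $q<L(x)$. Hence, finding a strongest inequality solves the separation problem.

**Example 1.** In the reduction of [4, Proposition 3], the scenarios are the vertices and the variables are the edges of a graph with edge set $E$. The cost $c_i^s$ is $0$ if edge $i$ is incident to $s$ and $1$ otherwise. Let $p^s=1/N$, $\tau=(B+1)/N$, $x=(1,\dots,1)$, and $q=\binom B2-1$. A set of size $B$ gives a violated inequality exactly if it is a clique. However,

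$$
L(x,\emptyset)=|E|\,\frac{B-1}{B+1}>q\qquad\text{whenever}\quad |E|\ge\binom{B+1}{2}.
$$

For such graphs, the empty set already gives a violated inequality, whether or not a clique exists.

### 2.2. A Density Problem

An instance of the *density problem* consists of a ground set $\mathcal S$ with positive masses $p^s$, a threshold $0\le\mu<p(\mathcal S)$, and sets $C_j\subseteq\mathcal S$ with weights $w_j\geq 0$, $j\in J$. The masses need not sum to one. Let

$$
r(T)=(p(T)-\mu)^+,\qquad f(T)=\sum_{j\in J}w_j\,r(T\cap C_j).
$$

A set $T$ is *admissible* if $r(T)>0$. The task is to maximize $\rho(T)=f(T)/r(T)$ over all admissible sets. We denote the optimal value by $\rho^*$.

**Proposition 1.** *Let $x\ge0$ and $\ell(x)=\sum_i x_i\min_s c_i^s$. In polynomial time, one can construct a density instance with masses $p^s$, threshold $\mu=1-\tau$, and $|J|\le n(N-1)$ such that*

$$
L(x,\mathcal S\setminus T)=\ell(x)+\rho(T)
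$$

*for all admissible $T$. The admissible sets are exactly the complements of the sets that index (1).*

*Proof.* For $\bar{\mathcal S}=\mathcal S\setminus T$, we have $\tau-p(\bar{\mathcal S})=p(T)-\mu$, which gives the last claim.

For each $i$, let $\gamma_{i0}<\gamma_{i1}<\cdots$ be the distinct values of $c_i^s$, and let $C_{il}=\{s:c_i^s\ge\gamma_{il}\}$. The minimum defining $b_i(\bar{\mathcal S})$ is attained by placing the mass $r(T)$ on the scenarios of $T$ in order of increasing cost. The mass placed on $C_{il}$ is then $(r(T)-p(T\setminus C_{il}))^+=r(T\cap C_{il})$. Consequently,

$$
b_i(\bar{\mathcal S})=\gamma_{i0}\,r(T)+\sum_{l\ge1}(\gamma_{il}-\gamma_{i,l-1})\,r(T\cap C_{il}).
$$

It suffices to take the sets $C_{il}$, $l\ge1$, with weights $x_i(\gamma_{il}-\gamma_{i,l-1})$. □

We always discard indices with $w_j=0$ or $r(C_j)=0$. If none remain, every admissible set is optimal. We may thus assume

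$$
\rho(\mathcal S)>0\qquad\text{and}\qquad \rho^*\ge\rho(C_j)\ge w_j>0,\quad j\in J. \tag{2}
$$

Each term $r(T\cap C_j)$ is a convex function of the nonnegative modular function $p(T\cap C_j)$. Hence, $f$ is supermodular:

$$
f(T)+f(V)\le f(T\cup V)+f(T\cap V). \tag{3}
$$

## 3. A Randomized Separation Method

Up to and including Theorem 1, all masses are one and the threshold is an integer $m$. Thus, $r(T)=(|T|-m)^+$. We set $k=r(\mathcal S)=N-m$.

### 3.1. Optimizing over the Supersets of an Anchor

For an admissible set $U$, which we call an *anchor*, let

$$
\lambda(U)=\max\{\rho(V):U\subseteq V\subseteq\mathcal S\}.
$$

This restricted problem can be solved by the standard minimum-cut approach to ratio problems [7, 15].

For $U\subseteq V\subseteq\mathcal S$ and $\lambda>0$, let $\mathcal N(U,V,\lambda)$ be the network with a source, a sink, nodes $j\in J$ and $s\in V\setminus U$, and the following arcs:

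- an arc of capacity $w_jr(V\cap C_j)$ from the source to each $j$;
- an arc of capacity $w_j$ from $j$ to each $s\in (V\cap C_j)\setminus U$;
- an arc of capacity $\lambda$ from each $s$ to the sink.

Let $U\subseteq V'\subseteq V$, and consider the cuts whose source side contains exactly the scenario nodes in $V'\setminus U$. Placing each node $j$ on its cheaper side shows that their minimum capacity is

$$
\lambda|V'\setminus U|+\sum_{j\in J}w_j\min\{r(V\cap C_j),\,|C_j\cap(V\setminus V')|\}
=\lambda|V'\setminus U|+f(V)-f(V'). \tag{4}
$$

**Proposition 2.** *The value $\lambda(U)$ and a set attaining it can be found with at most $k$ minimum-cut computations.*

*Proof.* Start with $V_0=\mathcal S$. Given $V_i$, let $\lambda_i=\rho(V_i)$ and $g_i=f-\lambda_ir$. By (4), a minimum cut in $\mathcal N(U,\mathcal S,\lambda_i)$ gives a maximizer $V_{i+1}$ of $g_i$ over the supersets of $U$. If $g_i(V_{i+1})=0$, then $\lambda_i=\lambda(U)$ and we stop.

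Otherwise, $\lambda_{i+1}>\lambda_i$, and we claim that $r(V_{i+1})<r(V_i)$. For $i=0$, this holds because $V_1\ne\mathcal S$. For $i\ge1$, adding $g_{i-1}(V_i)\ge g_{i-1}(V_{i+1})$ and $g_i(V_{i+1})>g_i(V_i)$ gives

$$
(\lambda_i-\lambda_{i-1})\big(r(V_i)-r(V_{i+1})\big)>0.
$$

Since $r(V_i)\in\{1,\dots,k\}$, the bound follows. □

If $U$ is contained in an optimal set, then $\lambda(U)=\rho^*$. Enumerating all anchors of size $m+1$ therefore solves the problem for fixed $m$. For a fixed quantile level below one, however, $m$ grows linearly with $N$. The next result shows what a partial overlap with an optimal set still guarantees.

**Proposition 3.** *Let $T$ be optimal, and let $U$ be an anchor with $r(U\cap T)>0$ and $\lambda(U)<\rho^*$. Then every set $V$ attaining $\lambda(U)$ contains $T$.*

*Proof.* The set $T\cap V$ is admissible, and $T\cup V$ contains $U$. The optimality of $T$, Inequality (3), and the choice of $V$ give

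$$
\rho^*|T\setminus V|\le f(T)-f(T\cap V)\le f(T\cup V)-f(V)\le\lambda(U)\,|T\setminus V|.
$$

Hence, $T\setminus V=\emptyset$. □

### 3.2. Drawing the Next Anchor

Fix an anchor $U$ and a set $V$ attaining $\lambda=\lambda(U)$. By (2), we have $\lambda>0$. We write

$$
h=r(U),\qquad D_j=V\cap C_j,\qquad J'=\{j\in J:r(D_j)>0\}.
$$

The next anchor will be one of the sets $D_j$ with some of its elements outside $U$ removed. The removal probabilities $y_{js}$ are given by the following problem, in which $\psi$ is the piecewise-linear function interpolating $t\mapsto t^2$ at the integers:

$$
\begin{aligned}
\min_{y,t}\quad&\sum_{j\in J'}w_j\psi(t_j)&&&&\text{(5a)}\\
\text{s.t.}\quad&\sum_{j\in J':\,s\in D_j}w_jy_{js}=\lambda,&&s\in V\setminus U,&&\text{(5b)}\\
&t_j=r(D_j)-\sum_{s\in D_j\setminus U}y_{js}\ \ge0,&&j\in J',&&\text{(5c)}\\
&0\le y_{js}\le1,&&j\in J',\ s\in D_j\setminus U.&&\text{(5d)}
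\end{aligned}
$$

The constraints will preserve the overlap with an optimal set, and the objective will make the anchors shrink.

**Proposition 4.** *Problem (5) is feasible and can be solved with one minimum-cost flow computation.*

*Proof.* Interpret $w_jy_{js}$ as the flow on the arc $(j,s)$ of $\mathcal N(U,V,\lambda)$. The feasible points then correspond to the flows of value $\lambda|V\setminus U|$. For $U\subseteq V'\subseteq V$, we have $f(V)=\lambda r(V)$ and $f(V')\le\lambda r(V')$. Thus, (4) is at least $\lambda|V\setminus U|$, and such a flow exists.

To model (5a), replace the source arc of $j\in J'$ by $r(D_j)$ parallel arcs of capacity $w_j$ with unit costs $-(2a-1)$, $a=1,\dots,r(D_j)$. The least cost of sending $w_j(r(D_j)-t_j)$ units over these arcs is $w_j\psi(t_j)-w_j\psi(r(D_j))$. □

Fix an optimal solution $(y,t)$. We round it by systematic sampling [13]. For each $j\in J'$, place consecutive half-open intervals of lengths $y_{js}$, $s\in D_j\setminus U$, on the real line, starting at zero. For $\theta$ uniform in $[0,1)$, let $X_j$ consist of those $s$ whose interval meets $\theta+\mathbb Z$. Then $\Pr[s\in X_j]=y_{js}$, and $|X_j|$ is $\sum_sy_{js}$ rounded down or up. Moreover, $X_j$ takes at most $|D_j\setminus U|+1\le k$ values, so its distribution can be listed explicitly.

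A *branch* is a pair $e=(j,X)$ with $\Pr[X_j=X]>0$. We say that $e$ *removes* the elements of $X$, and we define its set and its weight by

$$
W_e=D_j\setminus X,\qquad \omega_e=\frac{w_j}{\lambda}\Pr[X_j=X].
$$

Constraints (5c) and (5b) imply

$$
r(W_e)=|W_e|-m\in\{\lfloor t_j\rfloor,\lceil t_j\rceil\}, \tag{6}
$$

$$
\sum_{e\text{ removes }s}\omega_e=1,\qquad s\in V\setminus U. \tag{7}
$$

They also give

$$
\sum_e\omega_e\,r(W_e)=\frac1\lambda\sum_{j\in J'}w_jt_j=\frac{f(V)}{\lambda}-|V\setminus U|=h. \tag{8}
$$

Therefore,

$$
\pi_U(W)=\frac{r(W)}{h}\sum_{e:\,W_e=W}\omega_e
$$

is a probability distribution on admissible sets.

For an optimal set $T$, we measure the quality of an anchor $W$ by

$$
\Phi_T(W)=\frac{r(W\cap T)}{r(W)}\in[0,1].
$$

This quantity is used only in the analysis.

**Proposition 5.** *Let $T$ be optimal. If $\Phi_T(U)>0$ and $\lambda(U)<\rho^*$, then*

$$
\sum_W\pi_U(W)\,\Phi_T(W)>\Phi_T(U).
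$$

*Proof.* By Proposition 3, we have $T\subseteq V$, so $f(T)=\sum_{j\in J'}w_jr(D_j\cap T)$. Every branch $e=(j,X)$ satisfies $r(W_e\cap T)\ge r(D_j\cap T)-|X\cap T|$. Summing with the weights $\omega_e$ and using (7), we obtain

$$
\sum_e\omega_e\,r(W_e\cap T)\ \ge\ \frac{f(T)}{\lambda}-|T\setminus U|\ >\ r(T)-|T\setminus U|\ =\ r(U\cap T).
$$

The strict inequality uses $f(T)=\rho^*r(T)>\lambda r(T)$, and the final equality uses $r(U\cap T)>0$. Division by $h$ proves the claim. □

Next, we show that the anchors shrink at a rate that does not depend on the weights $w_j$.

**Proposition 6.** *Every branch satisfies $r(W_e)\le h$. Moreover, suppose that $h\ge2$ and $\pi_U(U)<1$. If $W$ is drawn from $\pi_U$ conditioned on $W\ne U$, then*

$$
\Pr[r(W)<h]\ge\frac{h-1}{k-1}.
$$

*Proof.* We first show that any two branches $e=(j,X)$ and $e'=(j',X')$ satisfy

$$
s\in W_e\ \text{ and }\ s\in X'\quad\Longrightarrow\quad r(W_{e'})\ge r(W_e)-1. \tag{9}
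$$

Suppose that this fails. By (6), we then have $\lceil t_j\rceil\ge\lfloor t_{j'}\rfloor+2$. In particular, $j\ne j'$ and $t_j>0$. Since $s\notin U$ and both branches have positive probability, we also have $y_{js}<1$ and $y_{j's}>0$.

For small $\xi>0$, increase $y_{js}$ by $\xi/w_j$ and decrease $y_{j's}$ by $\xi/w_{j'}$. This preserves feasibility in (5). The left slope of $\psi$ at $t_j$ is $2\lceil t_j\rceil-1$, and its right slope at $t_{j'}$ is $2\lfloor t_{j'}\rfloor+1$. The objective thus changes by

$$
\xi\,\big(2\lfloor t_{j'}\rfloor+2-2\lceil t_j\rceil\big)\le-2\xi .
$$

This contradicts optimality and proves (9).

Now suppose that $r(W_e)>h$. Then $W_e$ contains some $s\in V\setminus U$. By (7) and (9), the branches removing $s$ contribute at least $h$ to the sum in (8). The branch $e$ is not among them and contributes a positive amount, which is a contradiction. This proves the first claim.

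For the second claim, let $\beta$ be the total weight of the branches with $r(W_e)=h-1$. For $s\in V\setminus U$, let $\alpha_s$ be the total weight of the branches with $r(W_e)=h$ and $s\in W_e$.

If $\alpha_s>0$, then every branch $e'$ removing $s$ has $r(W_{e'})\in\{h-1,h\}$ by (9). By (7), these branches contribute at least $h-\beta$ to (8). The branches counted by $\alpha_s$ contribute a further $h\alpha_s$. Hence, $\alpha_s\le\beta/h$ for all $s\in V\setminus U$.

Let $\pi^<$ be the $\pi_U$-probability of $r(W)<h$, and let $\pi^=$ be that of $r(W)=h$ and $W\ne U$. A set of the latter kind contains an element of $V\setminus U$, and $|V\setminus U|\le k-h$. Thus,

$$
\pi^=\le\sum_{s\in V\setminus U}\alpha_s\le\frac{(k-h)\beta}{h},\qquad \pi^<\ge\frac{(h-1)\beta}{h}.
$$

It follows that $(h-1)(\pi^=+\pi^<)\le(k-1)\pi^<$, as required. □

### 3.3. The Overall Method

Algorithm 1 applies these transitions and records the best set that it encounters.

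> **Algorithm 1: A Random Walk on Anchors**
>
> **Input:** A density instance with unit masses and an integer threshold.
>
> 1. Set $U\leftarrow\mathcal S$ and $V_{\mathrm{best}}\leftarrow\mathcal S$.
> 2. Compute a set $V$ attaining $\lambda(U)$. If $\rho(V)>\rho(V_{\mathrm{best}})$, set $V_{\mathrm{best}}\leftarrow V$.
> 3. If $r(U)=1$, **return** $V_{\mathrm{best}}$.
> 4. Solve Problem (5) and compute $\pi_U$.
> 5. If $\pi_U(U)=1$, **return** $V_{\mathrm{best}}$.
> 6. Draw $W$ from $\pi_U$ conditioned on $W\ne U$, set $U\leftarrow W$, and go to Line 2.

**Theorem 1.** *Algorithm 1 performs at most $1+(k-1)\sum_{a=1}^{k-1}1/a$ iterations in expectation and runs in expected polynomial time. It returns an admissible set, which is optimal with probability at least $1/k$.*

*Proof.* By Proposition 6, $r(U)$ never increases, and the expected number of iterations with $r(U)=h\ge2$ is at most $(k-1)/(h-1)$. There is at most one iteration with $r(U)=1$. This gives the iteration bound.

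Each iteration solves at most $k+1$ flow problems, which takes polynomial time [14]. Only sets are passed between iterations, so encoding lengths do not accumulate. Line 6 samples from an explicit rational distribution, which takes expected polynomial time with fair random bits.

Fix an optimal set $T$. Let $U_0,U_1,\dots$ be the anchors, with the last one repeated after termination. Set $Z_i=1$ if $\lambda(U_{i'})=\rho^*$ for some $i'\le i$, and set $Z_i=\Phi_T(U_i)$ otherwise. In both cases, $\Phi_T(U_i)\le Z_i\le1$.

If the optimum has been found by iteration $i$, or if $Z_i=0$, then $Z_{i+1}\ge Z_i$. In the remaining case, $\lambda(U_i)<\rho^*$ and $\Phi_T(U_i)>0$, and we make three observations.

- The algorithm does not stop in Line 3. Indeed, $r(U_i)=1$ and $\Phi_T(U_i)>0$ would give $U_i\subseteq T$ and hence $\lambda(U_i)=\rho^*$.
- It does not stop in Line 5, because the inequality in Proposition 5 is strict.
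- Proposition 5 gives $\sum_{W\ne U_i}\pi_{U_i}(W)(\Phi_T(W)-\Phi_T(U_i))>0$. Hence, the conditional expectation of $Z_{i+1}$ exceeds $Z_i$.

Thus, $(Z_i)$ is a bounded submartingale. The algorithm stops almost surely. By the first two observations, the final value of $Z_i$ is one if the output is optimal and zero otherwise. Bounded convergence gives

$$
\Pr[\text{the output is optimal}]\ \ge\ Z_0\ \ge\ \Phi_T(\mathcal S)=\frac{r(T)}k\ \ge\ \frac1k.\qquad\square
$$

From now on, let $\delta\in(0,1/2]$. The best output of $\lceil k\ln(1/\delta)\rceil$ independent runs is optimal with probability at least $1-\delta$.

**Proposition 7.** *A density instance with integer masses and an integer threshold can be solved with probability at least $1-\delta$, in expected time polynomial in the input length, $p(\mathcal S)$, and $\log(1/\delta)$.*

*Proof.* Replace each element $s$ by $p^s$ copies of unit mass, both in $\mathcal S$ and in every $C_j$. Solve the new instance by repeating Algorithm 1. It suffices to show that an optimal set $T$ containing $t\ge1$ copies of $s$ remains optimal when all other copies of $s$ are added.

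Let $g(t')$ be the value of $f(\cdot)-\rho(T)(|\cdot|-\mu)$ at a set that agrees with $T$ except that it contains $t'$ copies of $s$. The function $g$ is convex, and $g(t)=0$. Moreover, $g(t-1)\le0$, because the corresponding set either is admissible or has exactly $\mu$ elements, in which case $f$ vanishes. Convexity gives $g(p^s)\ge0$, as required. □

**Theorem 2.** *Let $\Delta$ be a positive integer such that $\Delta\tau$ and all $\Delta p^s$ are integers. Given $x\ge0$, one can compute a covering inequality that is strongest at $x$ with probability at least $1-\delta$. The expected running time is polynomial in the input length, $\Delta$, and $\log(1/\delta)$.*

*In particular, for $p^s=1/N$ and $\tau=k/N$ with an integer $k$, the expected time is polynomial in the input length and $\log(1/\delta)$. In this case, the method solves $O(k^3\log(k+1)\log(1/\delta))$ flow problems in expectation, each with $O(nk)$ nodes and $O(nk^2)$ arcs.*

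*Proof.* Scale the masses and the threshold in Proposition 1 by $\Delta$, which leaves $\rho$ unchanged, and apply Proposition 7.

In the special case, take $\Delta=N$. The number of flow problems follows from Theorem 1. For each $i$, the retained sets $C_{il}$ are strictly nested and have more than $N-k$ elements, so $|J|\le nk$. Every network has fewer than $k$ scenario nodes and at most $k$ parallel source arcs per node $j$. □

**Remark 1.** The returned inequality is always valid, and its violation can be checked exactly. Randomness affects only whether it is a strongest one. Stopping the algorithm after a sufficiently large polynomial number of steps shows that, for $p^s=1/N$ and $\tau=k/N$, deciding whether a violated covering inequality exists is in RP.

## 4. General Probabilities

We first show that the dependence on $\Delta$ in Theorem 2 cannot be improved to a polynomial in $\log\Delta$ unless NP = RP. The reduction uses the cost pattern of [4, Example 1]. For this pattern, the coefficients reduce to the truncated weights known from knapsack cover inequalities [3].

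**Theorem 3.** *For probabilities encoded in binary, deciding whether $(x,q)$ violates some covering inequality is NP-complete. This holds even if all costs are in $\{0,1\}$ and $x$ lies in the unit simplex.*

*Proof.* A violating set is a certificate, so the problem is in NP. We reduce from SUBSET SUM with positive integers $a_1,\dots,a_d$ and a target $1\le B\le A=\sum_la_l$.

For $l=1,\dots,d$, let $u_l=2A\cdot10^l$ and introduce two scenarios of *level* $l$ with masses $P^{(l,0)}=u_l$ and $P^{(l,1)}=u_l+2a_l$. Set

$$
M=\sum_lu_l+2B-1,\qquad p^s=\frac{P^s}{P(\mathcal S)},\qquad \tau=1-\frac{M}{P(\mathcal S)},\qquad q=1-\frac{M+2}{P(\mathcal S)}.
$$

Index the variables by the scenarios and let $x_i=p^i$. Let $c_i^s=0$ for $i=s$ and $c_i^s=1$ otherwise.

A set $T$ is admissible exactly if $P(T)>M$. In this case, $b_i(\mathcal S\setminus T)$ equals $r(T)$ for $i\notin T$ and $(r(T)-p^i)^+$ for $i\in T$. Hence, the inequality of $\mathcal S\setminus T$ is violated exactly if

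$$
\Lambda(T):=\sum_{s\in T}P^s\min\Big\{1,\frac{P^s}{P(T)-M}\Big\}<M+2. \tag{10}
$$

Suppose first that $T$ contains exactly one scenario of each level, and let $B'=\sum_{l:(l,1)\in T}a_l$. Then $P(T)-M=2(B'-B)+1<u_1$. Thus, $T$ is admissible exactly if $B'\ge B$, and then $\Lambda(T)=P(T)$. It follows that $T$ is admissible and satisfies (10) exactly if $B'=B$.

Otherwise, let $l$ be the highest level of which $T$ contains $t\in\{0,2\}$ scenarios. Write $u=u_l$, $H=\sum_{i>l}u_i$, and $\sigma=2A+\sum_{i<l}u_i<u/9$. Then

$$
H+u<M<H+u+\sigma,\qquad P(T)\le H+tu+2\sigma .
$$

If $t=0$, then $T$ is not admissible. If $t=2$ and $T$ is admissible, then $0<P(T)-M<11u/9$. The scenarios of higher levels thus contribute their full mass to $\Lambda(T)$, and each scenario of level $l$ contributes at least $9u/11$. Since $u\ge20$, we obtain

$$
\Lambda(T)\ge H+\frac{18u}{11}>H+\frac{10u}{9}+2>M+2 .
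$$

Consequently, a violated inequality exists if and only if some subset of the $a_l$ sums to $B$. □

Nevertheless, $L(x)$ can be approximated arbitrarily well, because masses and weights play symmetric roles in the density problem. For $0\le\lambda<w(J)$, define the *transposed instance* to have ground set $J$, masses $w_j$, threshold $\lambda$, and sets $C^s=\{j:s\in C_j\}$ with weights $p^s$. We denote its density by $\tilde\rho_\lambda$.

**Proposition 8.** *We have $\rho^*>\lambda$ if and only if the transposed instance has an admissible set $I$ with $\tilde\rho_\lambda(I)>\mu$. For every such $I$, the set $T=\{s:w(I\cap C^s)>\lambda\}$ is admissible and satisfies $\rho(T)>\lambda$.*

*Proof.* For $T\subseteq\mathcal S$ and $I\subseteq J$, let

$$
\begin{aligned}
G(T,I)&=(p(T)-\mu)(w(I)-\lambda)-\sum_{j\in I}w_j\,p(T\setminus C_j)&&\text{(11a)}\\
&=\sum_{j\in I}w_j\big(p(T\cap C_j)-\mu\big)-\lambda\,(p(T)-\mu)&&\text{(11b)}\\
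&=\sum_{s\in T}p^s\big(w(I\cap C^s)-\lambda\big)-\mu\,(w(I)-\lambda).&&\text{(11c)}
\end{aligned}
$$

If $G(T,I)>0$ and one of the two sets is admissible in its instance, then so is the other by (11a). For admissible $T$, (11b) gives $\max_IG(T,I)=r(T)(\rho(T)-\lambda)$. For admissible $I$, (11c) gives $\max_TG(T,I)=(w(I)-\lambda)(\tilde\rho_\lambda(I)-\mu)$, and this maximum is attained by the set $T$ in the statement. Both claims follow. □

**Theorem 4.** *For arbitrary probabilities, $x\ge0$, and $\varepsilon\in(0,1)$, one can compute a set $\bar{\mathcal S}$ with $p(\bar{\mathcal S})<\tau$ such that, with probability at least $1-\delta$,*

$$
L(x,\bar{\mathcal S})-\ell(x)\ \ge\ (1-\varepsilon)\big(L(x)-\ell(x)\big).
$$

*The expected running time is polynomial in the input length, $1/\varepsilon$, and $\log(1/\delta)$. For nonnegative costs, the guarantee implies $L(x,\bar{\mathcal S})\ge(1-\varepsilon)L(x)$.*

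*Proof.* In the instance of Proposition 1, let $\eta=\varepsilon\max_jw_j/(|J|+1)$ and $\hat w_j=\lfloor w_j/\eta\rfloor$. Let $\hat\rho$ be the density for the weights $\hat w$, and let $\hat\rho^*$ be its maximum. Since $r(T\cap C_j)\le r(T)$, we have

$$
\eta\hat\rho(T)\le\rho(T)\le\eta\big(\hat\rho(T)+|J|\big),\qquad 0<\hat\rho^*\le\hat w(J)\le\frac{|J|(|J|+1)}{\varepsilon}.
$$

For each integer $0\le\lambda<\hat w(J)$, form the transposed instance for the weights $\hat w$, omitting indices of weight zero. Its masses and threshold are integers, so Proposition 7 applies. Whenever the computed set has transposed density greater than $\mu$, convert it to a set $T$ by Proposition 8. Among these sets and $\mathcal S$, choose one with the largest value of $\rho$ and return its complement.

With probability at least $1-\delta$, the run for $\lambda=\lceil\hat\rho^*\rceil-1$ yields a set with $\hat\rho(T)>\lambda\ge\hat\rho^*-1$. By (2), this set satisfies

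$$
\rho(T)\ge\rho^*-\eta(|J|+1)=\rho^*-\varepsilon\max_jw_j\ge(1-\varepsilon)\rho^*.
$$

Proposition 1 gives the first claim. For nonnegative costs, $\ell(x)\ge0$ gives the second. □

## 5. Applications

### 5.1. Application to the Maintenance Planning Problem

In the maintenance planning problem of [4], each time period has its own quantile and its own set of $N$ equally likely scenarios. After division by $N$, Inequality (19) of [4] is (1) at level $k/N$ with $k=\lceil\tau N\rceil$. Theorem 2 therefore applies directly. By Remark 1, NP-hardness of separating this entire family would imply NP = RP.

We can also compute the bound that the whole family provides.

**Corollary 1.** *Consider a linear program with variables $x\ge0$, quantile variables $q_t$, and possibly further variables. Suppose that each quantile has equally likely scenarios and a level that is a multiple of their probability. Then the program obtained by adding all covering inequalities of all quantiles can be solved with probability at least $1-\delta$, in expected time polynomial in the input length and $\log(1/\delta)$.*

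*Proof.* Each inequality has polynomial encoding length. For polyhedra with this property, linear optimization takes polynomial time given an exact separation oracle [10, Theorem 6.4.9]. Let $R$ be a polynomial bound on the number of oracle calls. Answer each call by checking the explicit constraints and applying Theorem 2 to every quantile, with total error probability at most $\delta/R$. Abort if the oracle algorithm exceeds its polynomial step bound. With probability at least $1-\delta$, all answers are correct. □

### 5.2. Application to the Portfolio Optimization Problem

Inequality (25) of [4] is (1) for the negated returns, the variable $-q$, and the complementary level.

Suppose that the scenarios are equally likely, as in all portfolio instances tested in [4]. Rounding the level in (1) up to a multiple of $1/N$ changes neither the quantile nor the sets $\bar{\mathcal S}$ that index the inequalities. It cannot decrease $L(x,\bar{\mathcal S})$, since each normalized coefficient becomes an average over a larger lower tail. Theorem 2 and Corollary 1 apply to the rounded family.

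For general probabilities, Theorem 3 proves the hardness stated in [4, Proposition 6] without prescribing $p(\bar{\mathcal S})$. To see this, take the returns to be $1-c_i^s$, which only shifts every $L(x,\bar{\mathcal S})$ by $-1$ on the unit simplex.

### 5.3. Application to the Bipartite Laman Condition

Let $a,b\ge0$ be integers. A bipartite graph $E\subseteq\mathcal S\times J$ satisfies the *$(a,b)$-Laman condition* if

$$
|E\cap(T\times I)|\le a|I|+b|T|-ab\qquad\text{whenever } |T|\ge a,\ |I|\ge b. \tag{12}
$$

This condition arises in bipartite rigidity [11] and, under the name of regularity, for erasure patterns of tensor codes [8]. A polynomial-time flow test for $a=1$ is given in [2], and enumerating anchors handles any fixed $a$. Our method removes the restriction on $a$.

**Corollary 2.** *Given $E$, $a$, and $b$, deciding whether (12) fails is in RP.*

*Proof.* Inequality (12) always holds if $|T|=a$ or $|I|=b$. We may thus assume $a<|\mathcal S|$ and $b<|J|$. Take unit masses and weights, $\mu=a$, $\lambda=b$, and $C_j=\{s:(s,j)\in E\}$. Then (11b) reads

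$$
G(T,I)=|E\cap(T\times I)|-a|I|-b|T|+ab.
$$

As in the proof of Proposition 8, (12) fails exactly if $\rho^*>b$. An admissible set with $\rho(T)>b$ can be verified directly, so the claim follows from Theorem 1. □

## 6. Conclusion

For equally likely scenarios and a level $k/N$, the covering inequalities can be separated exactly in randomized polynomial time, although the subfamily with a prescribed subset size is NP-hard to separate. For general probabilities, separation is weakly NP-complete and has a randomized fully polynomial approximation scheme.

Two questions remain open. First, we do not know whether Algorithm 1 can be derandomized. Second, we have not tested it computationally. Every iteration produces a valid inequality, so the method can be stopped early. It could also be used to measure how much of the gaps reported in [4] is due to heuristic separation and how much is inherent in the inequalities.
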